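# Optimal Lottery Size for Robust Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing $k$ elements that do well under the worst of $m$ monotone submodular objectives. No efficient algorithm approximates it with a single set unless P = NP, yet Chen, Lucier, Singer and Syrgkanis reach ratio $1-1/e-\epsilon$ with a lottery over sets. We determine how many sets the lottery must contain. For every ratio $0<\rho<1-1/e$, the answer for polynomial-time algorithms is
$$\frac{\ln(m/k)}{\mathrm{KL}(\rho\,\|\,1-1/e)}\pm O_\rho(\ln\ln(m/k)).$$
The upper bound is a deterministic algorithm. The lower bound is an NP-hardness result that allows arbitrary probabilities on the sets. Competing with the best lottery, instead of the best set, takes exponentially more sets, namely $\Theta(m/k)$.

## 1 Introduction

A randomized plan is only useful if one can prepare each of its outcomes. Suppose that a health agency must recruit $k$ people to spread information in a network, and has $m$ competing models of that network. It can protect itself against the worst model by drawing its team at random. But every team that might be drawn has to be assembled and vetted, so the list of teams should be short.

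Chen, Lucier, Singer and Syrgkanis [6] describe the two ends of this problem. With a list of one set, every positive approximation ratio is NP-hard. With a long enough list, their reduction to a Bayesian oracle gives ratio $1-1/e-\epsilon$. Their main benchmark is the best *single* set, so a perfect list of length one always exists, and a longer one is needed only for computational reasons. What can be achieved efficiently with a list of $T$ sets?

**Main results.** Let $D(\rho)$ be the relative entropy between Bernoulli variables with means $\rho$ and $1-1/e$. We show that ratio $\rho$ is achievable with $T$ sets in polynomial time if
$$T\,D(\rho)\ge\ln(m/k)+O(\ln 2T),$$
and that exceeding it is NP-hard if
$$T\,D(\rho)\le\ln(m/k)-O(\ln 2T).$$
The relevant parameter is thus the number of objectives per chosen element, and the leading constant is determined at every ratio:

| Ratio $\rho$ | $\to0$ | $1/4$ | $1/2$ | $0.6$ | $1-1/e-\epsilon$ |
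|---|---|---|---|---|---|
| Sets needed, divided by $\ln(m/k)$ | $1$ | $3.31$ | $27.6$ | $456$ | $\sim0.465/\epsilon^2$ |

This curve joins the logarithmic threshold for set cover to the $1-1/e$ threshold for maximum coverage. Both bounds extend to sets of size $\beta k$, with $1-e^{-\beta}$ in place of $1-1/e$. The error terms are of lower order when $T=(m/k)^{o(1)}$, and we make no claim of tightness for larger $T$.

Chen et al. also observe that their guarantee holds, with the same bound, against the best lottery. We show that the two benchmarks in fact require exponentially different numbers of sets.

**Technical overview.** The algorithm runs multiplicative weights with an oracle that is stronger than a Bayesian one. In each round it serves the heaviest objectives individually and the others on average. The oracle is a greedy procedure guided by a logarithmic barrier, and the number of objectives it can serve is proportional to $k$. This is what replaces $m$ by $m/k$.

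For hardness we reduce from Label Cover, and face two difficulties that do not arise for one set. First, different sets could specialize in different parts of the instance. We prevent this with an expander. Second, the sets may overlap arbitrarily and have unequal probabilities. We prove a reverse Chernoff bound showing that such a lottery does essentially no better than $T$ independent, equally likely trials.

**Applications.** The same threshold holds for robust influence maximization in the reachability model of [6]. It also persists on instances that come with an exact Bayesian oracle.

**Related work.** Krause et al. [14] proved that a single set cannot be approximated, and truncated the objectives to obtain a bi-criterion algorithm. Combining their truncation with [6] gives ratio $1-1/e-\epsilon$ with $O(\epsilon^{-2}\log m)$ sets. Lotteries that compete with the best lottery are studied by Kawase and Sumita [12], who obtain support $m$, and by Becker et al. [5]. When there are few objectives one set suffices: Udwani [22] handles $m=o(k/\log^3k)$, and Spaeh and Miyauchi [20] handle $k\ge108\epsilon^{-3}m\log m$.

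On the negative side, the hardness of set cover [8, 16, 7, 21] shows that a positive ratio needs logarithmically many sets, and Feige [8] rules out ratios above $1-1/e$. Neither result gives a bound on $T$ that grows as $\rho$ moves between these ends. The $\Omega(\epsilon^{-2}\log m)$ bound of Klein and Young [13] concerns games that have no good sparse strategy, so it does not apply to our benchmark. We know of no earlier computational lower bound for the intermediate ratios beyond the one from set cover. We credit individual techniques where we use them.

## 2 Robust Optimization with Small Lotteries

There is a ground set $N$ of $n\ge k$ elements, and there are monotone submodular functions $f_1,\dots,f_m:2^N\to\mathbb R_{\ge0}$, given by value oracles. The benchmark is
$$\tau=\max_{|S|\le k}\min_{i\in[m]}f_i(S).$$
Fix a positive integer $\beta$. The main case is $\beta=1$.

**Definition 1 ($T$-lottery).** A $T$-lottery consists of sets $S_1,\dots,S_T$ of size at most $\beta k$ and a probability vector $p$. Its *value* is $\min_i\sum_tp_tf_i(S_t)$.

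Write $q=e^{-\beta}$. For $0\le\rho\le1-q$ and $\eta\ge0$, let
$$D(\rho)=D_\beta(\rho)=\rho\ln\frac{\rho}{1-q}+(1-\rho)\ln\frac{1-\rho}{q},\qquad\psi(\eta)=\ln\big(q+(1-q)e^{-\eta}\big).$$
The function $\psi$ is convex and is at least $-\beta$. For $\rho>0$, differentiation gives
$$\min_{\eta\ge0}\{\eta\rho+\psi(\eta)\}=-D(\rho),\quad\text{attained at }\eta=\ln\frac{(1-q)(1-\rho)}{q\rho}.\tag{1}$$

### 2.1 An Oracle for Many Objectives

We begin with a subroutine that serves $s$ objectives at once. We need a version with no factor of $\log s$ in its condition, so we cannot use [22, 20] directly. It combines the separate treatment of large marginals in [22], the averaging inequality of [20], the discount factors of distorted greedy [10], and a barrier potential in the spirit of [4].

> **Algorithm 1: Barrier Greedy**
>
> **Input:** objectives $g_1,\dots,g_s$, parameters $T,\delta$.
>
> Set $y_j=\delta T$ for all $j$. Call $j$ *active* while $y_j<2T$.
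>
> For $t=1,\dots,T$, start from $S_t=\emptyset$ and do the following for $\ell=1,\dots,\beta k$.
>
> 1. Let $c_\ell=(1-1/k)^{\beta k-\ell}$, with $0^0=1$. For active $j$ and $x\in N$, set
> $$A_j(x)=\frac{c_\ell\,\big(g_j(S_t\cup\{x\})-g_j(S_t)\big)}{y_j},\qquad B_j=\frac{c_\ell\,(1-g_j(S_t))_+}{k\,y_j}.$$
> 2. *Large step.* If $A_j(x)>\delta$ for some active $j$ and some $x$, add that $x$ to $S_t$. Multiply every active $y_j$ by $1+A_j(x)$.
> 3. *Small step.* Otherwise add an $x$ that maximizes $\sum_{j\text{ active}}A_j(x)$. Multiply every active $y_j$ by $1+A_j(x)-(1-2\delta)B_j$.
>
> **Output:** $S_1,\dots,S_T$.

**Lemma 1.** *Let $g_1,\dots,g_s$ be nonnegative, monotone and submodular. Suppose that some random set $O$ of size at most $k$ has $\mathbb E\,g_j(O)\ge1$ for all $j$. If $0<\delta\le1/4$ and $s\le\delta^3kT$, then Algorithm 1 achieves*
$$\frac1T\sum_{t=1}^Tg_j(S_t)\ge1-q-4\delta\qquad\text{for all }j.$$

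*Proof.* Pad $O$ to size $k$, and let $x$ be a uniform element of $O$. By submodularity and monotonicity, $\mathbb E\,A_j(x)\ge B_j$ for every active $j$ at every step. In a small step we therefore have $0\le A_j,B_j\le\delta$, and the chosen element satisfies $\sum_jA_j\ge\sum_jB_j$. In particular, all $y_j$ stay positive.

We bound the number of large steps using the potential $\Psi=\sum_j\ln\min\{y_j,4T\}$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, a small step has
$$\ln\big(1+A_j-(1-2\delta)B_j\big)\ge A_j-(1-2\delta)B_j-\delta(A_j+B_j)=(1-\delta)(A_j-B_j).$$
Such a step cannot bring an active $y_j$ up to $4T$, so it does not decrease $\Psi$. A large step increases $\Psi$ by at least $\ln(1+\delta)$. The total increase is at most $s\ln(4/\delta)$, so the number of large steps is at most
$$\frac{s\ln(4/\delta)}{\ln(1+\delta)}\le\frac s{\delta^2}\le\delta kT.$$

Now fix $j$. At step $(t,\ell)$, let $\Delta_{t\ell}$ be the increase in $g_j(S_t)$, and let $r_{t\ell}$ be the value of $(1-g_j(S_t))_+/k$ before the step. If $j$ ever becomes inactive, then $\sum_tg_j(S_t)\ge\sum_{t,\ell}c_\ell\Delta_{t\ell}\ge(2-\delta)T$, and we are done. Otherwise the final value of $y_j$ is
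$$\delta T+\sum_{t,\ell}c_\ell\Delta_{t\ell}-(1-2\delta)\sum_{\text{small steps}}c_\ell r_{t\ell}>0.$$
Each $c_\ell r_{t\ell}$ is at most $1/k$, and their sum over all steps is at most $T$. Hence
$$\sum_{t,\ell}c_\ell(\Delta_{t\ell}-r_{t\ell})\ge-\delta T-2\delta T-\delta T.\tag{2}$$

Let $S_t^\ell$ be the set $S_t$ after $\ell$ steps. Because $c_{\ell-1}=(1-1/k)c_\ell$,
$$c_\ell\big(g_j(S_t^\ell)-1\big)-c_{\ell-1}\big(g_j(S_t^{\ell-1})-1\big)\ge c_\ell(\Delta_{t\ell}-r_{t\ell}).$$
Summing over $\ell$ and using $c_0\le q$ gives $g_j(S_t)\ge1-q+\sum_\ell c_\ell(\Delta_{t\ell}-r_{t\ell})$. Sum this over $t$ and apply (2). ∎

### 2.2 Computing a Small Lottery

We now place this oracle inside the multiplicative weights scheme of [6]. We truncate the objectives as in [14], and tune the step size by relative entropy as in Freund and Schapire [9]. We assume $m\ge k$, which can be arranged by repeating objectives.

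> **Algorithm 2: Multiplicative Weights with Protected Objectives**
>
> **Input:** objectives $f_1,\dots,f_m$, parameters $T,\rho$, and a guess $\gamma>0$ for $\tau$.
>
> Set $g_i=\min\{f_i/\gamma,1\}$, $\delta=q/(4T)$ and $s=\max\{1,\lfloor\delta^3k\rfloor\}$. Take $\eta$ from (1).
>
> For $t=1,\dots,T$:
>
> 1. Set $w_i=\exp\big(-\eta\sum_{t'<t}g_i(S_{t'})\big)$. Call the $s-1$ objectives of largest weight *protected*.
> 2. Let $\bar g$ be the $w$-weighted average of the unprotected $g_i$.
> 3. Obtain $S_t$ by running Algorithm 1, with parameters $1$ and $\delta$, on $\bar g$ and the protected $g_i$. If $s=1$, run the ordinary greedy algorithm on $\bar g$ for $\beta k$ steps instead.
>
> **Output:** the uniform lottery over $S_1,\dots,S_T$.

**Theorem 2.** *Let $m\ge k$ and $0<\rho<1-q$. If*
$$T\,D(\rho)\ge\ln(m/k)+3\ln T+11\beta,$$
*then a $T$-lottery of value at least $\rho\tau$ can be computed deterministically in time $\mathrm{poly}(n,m,T,\beta)$.*

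*Proof.* Assume $\tau>0$, and suppose first that $\tau/(1+1/T)\le\gamma\le\tau$. An optimal set has $g_i=1$ for all $i$. By Lemma 1, or by the greedy guarantee [18] when $s=1$, the set $S_t$ gives value at least $1-q-q/T$ to $\bar g$ and to each protected $g_i$.

For $z\in[0,1]$ we have $e^{-\eta z}\le1-z(1-e^{-\eta})$. So in each round every protected weight, and also the total unprotected weight, is multiplied by at most
$$a=1-(1-q-q/T)(1-e^{-\eta}).$$
Note that $a\le1$, and that $a\le(1+1/T)e^{\psi(\eta)}$ because $e^{\psi(\eta)}\ge q$. The total weight after $t$ rounds is at most $ma^t$.

We claim that after $t$ rounds every weight is at most $(m/s)a^{t-1}$. This holds for $t=0$. If $i$ is protected in round $t$, the claim follows by induction. If it is not, then before that round at least $s$ weights, including its own, are at least $w_i$. Thus $w_i\le ma^{t-1}/s$, and weights never increase.

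By (1), $-\psi(\eta)=D(\rho)+\eta\rho\le\beta$. Taking logarithms in the claim at $t=T$ gives
$$\begin{aligned}\eta\sum_tg_i(S_t)&\ge(T-1)\big(D(\rho)+\eta\rho\big)-1-\ln(m/s)\\&\ge(T+1)\eta\rho+\big[T\,D(\rho)-2\beta-1-\ln(m/s)\big].\end{aligned}$$
Since $s\ge\delta^3k/2$, we have $\ln(m/s)\le\ln(m/k)+3\ln T+3\beta+\ln128$. The bracket is therefore nonnegative, and
$$\frac1T\sum_tf_i(S_t)\ge\gamma\rho\,(1+1/T)\ge\rho\tau.$$

It remains to guess $\gamma$. Write $\tau=f_i(O)$ for an optimal set $O$ of size $k$, and let $v=\max_{x\in O}f_i(\{x\})$. Then $v\le\tau\le kv$. For each positive singleton value $v$, of which there are at most $mn$, try all $\gamma=v(1+1/T)^j\le kv$ with $j\ge0$. Return the lottery of largest value. The slack in the constants allows the weights to be rounded to $O(\beta+\log T)$ significant bits. ∎

## 3 NP-Hardness of Smaller Lotteries

Theorem 2 is optimal up to its error term, even when every objective only asks whether $S$ meets a given set.

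### 3.1 A Reverse Chernoff Bound

For $T$ independent trials that each succeed with probability $1-q$, the chance that at most a $\rho$ fraction succeed is roughly $e^{-TD(\rho)}$. We show that neither overlap nor unequal weights can make this chance much smaller. The proof uses the deletion coupling familiar from Poisson approximation [3], and a differential inequality for a Laplace transform as in Janson [11]. We cap the transform so that it yields a lower bound on the tail.

**Lemma 3.** *Let $\beta\ge1$ be real, and let $q=e^{-\beta}$. Let $R$ be a random subset of a finite set that includes elements independently. Suppose that each of $M_1,\dots,M_T$ is disjoint from $R$ with probability at least $q$. Then for every probability vector $p$ and every $0\le\rho\le1-q$,*
$$\Pr\Big[\sum_tp_t\,\mathbf 1\{R\cap M_t\ne\emptyset\}\le\rho\Big]\ge\frac{q}{4\beta T^2}\,e^{-TD_\beta(\rho)}.$$

*Proof.* Let $X_t=\mathbf 1\{R\cap M_t\ne\emptyset\}$, $Z=\sum_tp_tX_t$ and $P=\Pr[Z\le\rho]$. Adding a private independent element to each $M_t$ can only increase $Z$, so we may assume $\Pr[X_t=0]=q$.

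Suppose first that $\rho<1/T$. The binary entropy of $\rho$ is at most $\ln(eT)/T$, so $TD(\rho)\ge\beta T-\beta-\ln(eT)$. All the $M_t$ are missed with probability at least $q^T\ge qe^{-TD(\rho)}/(eT)$, which suffices.

Now let $\rho\ge1/T$. For $\theta\ge0$ define
$$W(z)=e^{-\theta(z-\rho)_+},\qquad G(\theta)=\mathbb E\,W(Z),\qquad H_t=\mathbb E[X_tW(Z)].$$
Let $Z_t$ be the value of $Z$ when $R$ is replaced by $R\setminus M_t$. It is independent of $X_t$. If $X_t=0$ then $Z=Z_t$, so
$$q\,\mathbb E\,W(Z_t)=G-H_t,\qquad q\Pr[Z_t\le\rho]\le P.$$
If $X_t=1$ then $Z\ge Z_t+p_t$. Also $W$ is nonincreasing, and $W(z+p_t)\le e^{-\theta p_t}W(z)+\mathbf 1\{z\le\rho\}$. Hence
$$H_t\le(1-q)\,\mathbb E\,W(Z_t+p_t)\le\frac{1-q}q\big(e^{-\theta p_t}(G-H_t)+P\big).$$
Solving for $H_t$ gives
$$H_t\le-\psi'(\theta p_t)\,G+\frac{1-q}qP.$$

Let $\Lambda(\theta)=\theta\rho+\sum_t\psi(\theta p_t)$. Since $W(Z)=1$ when $Z\le\rho$,
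$$-G'=\mathbb E[(Z-\rho)W(Z)]+\mathbb E(\rho-Z)_+\le\sum_tp_tH_t-\rho G+\rho P\le-\Lambda'G+P/q.$$
By convexity of $\psi$ and (1), $\Lambda(\theta)\ge\theta\rho+T\psi(\theta/T)\ge-TD(\rho)$. Therefore
$$(Ge^{-\Lambda})'\ge-e^{TD(\rho)}P/q.$$

At $\theta=0$ we have $Ge^{-\Lambda}=1$. At $\theta_1=(\beta T+1)/\rho\le2\beta T^2$ we have $\Lambda\ge\theta_1\rho-\beta T=1$, so $Ge^{-\Lambda}\le1/e$. Integrating gives $2\beta T^2e^{TD(\rho)}P/q\ge1-1/e>1/2$. ∎

### 3.2 The Reduction

We use two standard results.

**Label Cover** [2, 19, 8]. For $0<\xi\le1/2$, a 3SAT formula of size $n_0$ can be mapped in time $n_0^{O(\log(1/\xi))}$ to a biregular bipartite graph on $U\cup V$, with a map $\pi_{uv}:A\to\Sigma$ on each edge. The degrees, $|A|$ and $|\Sigma|$ are at most $\xi^{-O(1)}$. Labels $a_u\in A$ and $\sigma_v\in\Sigma$ satisfy the edge $uv$ if $\pi_{uv}(a_u)=\sigma_v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\xi$ fraction.

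**Expanders** [1, Chapter 21]. For a finite set $U$ and $0<\lambda\le1/2$, one can construct in time $\mathrm{poly}(|U|,1/\lambda)$ a map $\Gamma:U\times[d]\to U$ with $d\le\lambda^{-O(1)}$, under which each point has $d$ preimages. For every $\phi:U\to\mathbb R$, the function $u'\mapsto\frac1d\sum_{\Gamma(u,r)=u'}\phi(u)$ has variance at most $\lambda^2\operatorname{Var}\phi$ under the uniform distribution. (Take the neighbor map of a power of a constant-degree expander.)

The gadget below is a version of Feige's partition system [8], analyzed by list decoding as in [8, 16]. Composing Label Cover with an expander follows Moshkovitz's fortification [15].

**Theorem 4.** *There is an absolute constant $C$ with the following property. Fix positive integers $T,\beta,\mu$ and a rational $0\le\rho\le1-q$ such that*
$$T\,D(\rho)\le\ln\mu-C(\ln T+\beta).$$
*Given $m=\mu k$ objectives of the form $f_i(S)=\mathbf 1\{S\cap C_i\ne\emptyset\}$, it is NP-hard to distinguish the case $\tau=1$ from the case that every $T$-lottery has value at most $\rho$. For non-constant parameters, the reduction from 3SAT runs in time $n_0^{O(\log2\beta T)}\,2^{\mathrm{poly}(\beta T)}\,\mathrm{poly}(\mu)$.*

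*Proof.* Set $\zeta=1/(4\beta T)$. Take a Label Cover instance with $\xi=\zeta^2/(32\beta T)$, and an expander on $U$ with $\lambda^2=1/(4\beta|\Sigma|T^3)$.

*Construction.* Let $k=|U|$ and $N=U\times A^d$. An element $(u,\alpha)$ proposes the label $\alpha_r$ for the vertex $\Gamma(u,r)$, for each $r\in[d]$.

A *slot* of $v\in V$ is a pair $(u,r)$ such that $\Gamma(u,r)$ is adjacent to $v$. Every $v$ has the same number $J$ of slots, which we identify with $[J]$. Both $J$ and $|\Sigma|$ are $(2\beta T)^{O(1)}$.

A *cell* is a pair $(j,\sigma)\in[J]\times\Sigma$, and the cells with a given $\sigma$ form a *column*. The element $(u,\alpha)$ *marks* the cell $(j,\sigma)$ at $v$ if slot $j$ of $v$ has the form $(u,r)$ and $\pi_{\Gamma(u,r)v}(\alpha_r)=\sigma$.

A map $\omega:\Sigma\to[J]$ *selects* the cell $(\omega(\sigma),\sigma)$ in each column. Define
$$f_{v,\omega}(S)=\mathbf 1\{\text{some element of }S\text{ marks at }v\text{ a cell selected by }\omega\}.$$
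The objectives are the $f_{v,\omega}$ with $v\in V$ and $\omega\in\Omega$, for a set $\Omega$ chosen in Step 4.

*Completeness.* Given a labeling that satisfies all edges, choose for each $u$ the element with $\alpha_r=a_{\Gamma(u,r)}$. These $k$ elements mark the whole column $\sigma_v$ at each $v$. Thus $\tau=1$.

*Soundness.* Suppose that the formula is unsatisfiable, and fix a $T$-lottery. Let $S=\bigcup_tS_t$, and let $M_{t,v}$ be the set of cells that $S_t$ marks at $v$.

*Step 1: few vertices are overloaded.* Call $v$ overloaded if $|M_{t,v}|>(\beta+1/T)J$ for some $t$. Let $\phi_t(u)$ be the number of elements of $S_t$ with first coordinate $u$, capped at $|\Sigma|$. Then $\mathbb E\,\phi_t\le\beta$ and $\mathbb E\,\phi_t^2\le\beta|\Sigma|$.

The ratio $|M_{t,v}|/J$ is at most the average of $\phi_t(u)$ over the slots $(u,r)$ of $v$. This average is obtained by averaging first along the expander and then along a biregular graph. As a function of $v$, it therefore has mean at most $\beta$ and variance at most $\lambda^2\beta|\Sigma|=1/(4T^3)$. By Chebyshev's inequality and a union bound over $t$, at most a quarter of the vertices are overloaded.

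*Step 2: few vertices are crowded.* Call $v$ crowded if $S$ marks more than $\zeta J$ cells of some column $\sigma_v$ at $v$. Suppose that at least half of $V$ is crowded. Give each crowded vertex its label $\sigma_v$, and label the rest of $V$ arbitrarily.

Choose a uniform $v$ and a uniform slot $(u,r)$ of $v$. Then $\Gamma(u,r)v$ is a uniform edge, $(u,r)$ is a uniform preimage of its endpoint in $U$, and $u$ is uniform. With probability at least $\zeta/2$, some $(u,\alpha)\in S$ proposes a label $\alpha_r$ that satisfies this edge. Since $|S|\le\beta kT$, Markov's inequality shows that $u$ carries more than $4\beta T/\zeta$ elements of $S$ with probability at most $\zeta/4$.

Label each $u'\in U$ by choosing a uniform preimage $(u,r)$, then a uniform element $(u,\alpha)$ of $S$ if there is one, and using $\alpha_r$. The expected fraction of satisfied edges is at least $\frac\zeta4\cdot\frac\zeta{4\beta T}>\xi$, a contradiction. So at least a quarter of the vertices are neither crowded nor overloaded. Fix any such $v$.

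*Step 3: a random objective fails often.* Let $\omega$ be uniform in $[J]^\Sigma$. Let $R$ contain each cell marked by $S$ at $v$ independently, with probability $1-\exp\big(-\frac1{(1-\zeta)J}\big)$.

Consider a column with $yJ$ marked cells, where $y\le\zeta$. The map $\omega$ selects a marked cell there with probability $y$, and that cell is then uniform among the marked ones. The set $R$ meets the column with probability $1-e^{-y/(1-\zeta)}\ge y$, and a uniform member of the intersection is again uniform among the marked cells. Columns are independent. We can therefore couple $\omega$ and $R$ so that every marked cell selected by $\omega$ lies in $R$.

Each $M_{t,v}$ is disjoint from $R$ with probability at least
$$\exp\Big(-\frac{\beta+1/T}{1-\zeta}\Big)\ge e^{-\beta'},\qquad\text{where }\beta'=\beta+2/T.$$
The formula for $D$ gives $D_{\beta'}(\rho)\le D_\beta(\rho)+2/T$. Lemma 3, applied with $\beta'$, now yields
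$$\Pr_\omega\Big[\sum_tp_tf_{v,\omega}(S_t)\le\rho\Big]\ge P_0:=\frac{e^{-TD_\beta(\rho)-\beta-4}}{12\beta T^2}.\tag{3}$$

*Step 4: choosing $\Omega$.* The event in (3) is a subset of $[J]^\Sigma$. It is determined by $T$ sets of cells and a linear threshold function on $\{0,1\}^T$. Every such function has a representation with integer coefficients of magnitude $2^{O(T\log2T)}$ [17]. So, without knowing the lottery or $v$, we can list $2^Q$ subsets that include all these events, where
$$Q=J|\Sigma|T+O(T^2\log2T).$$

Keep the subsets of density at least $P_0$, after rounding $P_0$ down to a rational within a factor of two. By averaging, some point lies in a $P_0$ fraction of them. Choosing such a point, discarding the subsets that contain it, and repeating gives a set $\Omega$ of size $O(Q/P_0)$ that meets them all. This takes time $2^{\mathrm{poly}(\beta T)}$. By (3), each of at least $|V|/4$ vertices $v$ has an objective $f_{v,\omega}$, with $\omega\in\Omega$, on which the lottery earns at most $\rho$.

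Finally, $|V|/k$ is at most the degree of a vertex in $U$. Hence
$$\ln\frac{|V||\Omega|}k\le T\,D(\rho)+O(\ln T+\beta)\le\ln\mu$$
when $C$ is large enough. Repeat objectives until $m=\mu k$. ∎

### 3.3 The Threshold and Its Applications

In this subsection, let $\beta=1$ and fix a rational $0<\rho<1-1/e$. Let $T_\rho(\mu)$ be the least $T$ such that some polynomial-time algorithm finds a $T$-lottery of value at least $\rho\tau$ on all instances with $m=\mu k$.

**Corollary 5.** *If $\mathrm P\ne\mathrm{NP}$, then as $\mu\to\infty$,*
$$T_\rho(\mu)=\frac{\ln\mu}{D(\rho)}\pm O_\rho(\ln\ln\mu).$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take $T=\lfloor(\ln\mu-C'\ln\ln\mu)/D(\rho)\rfloor$ with $C'$ a large constant. Since $TD(\rho-2/T)=TD(\rho)+O_\rho(1)$, Theorem 4 applies with $\rho-2/T$ in place of $\rho$. Evaluating a lottery of value at least $\rho\tau$ would distinguish its two cases. ∎

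**Corollary 6.**

1. *Corollary 5 holds for robust influence maximization, where $f_i(S)$ is the number of vertices reachable from $S$ in a directed graph $G_i$.*
2. *Corollary 5 holds even if the algorithm is given an exact Bayesian oracle, which maximizes any convex combination of the input objectives over sets of size $k$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, for no $\epsilon>0$ does a polynomial-time algorithm achieve value $\rho\tau$ with $(1-\epsilon)\ln m/D(\rho)$ sets for all large $m$.*

*Proof.* Only the lower bounds need proof. In each part we start from Theorem 4 with ratio $\rho-2/T$.

(1) Add $kT$ sink vertices to $N$. In $G_i$, join every element of $C_i$ to every sink. The influence of a set $S$ of size at most $k$ lies between $kTf_i(S\cap N)$ and $kTf_i(S\cap N)+k$. So in one case the optimum is at least $kT$, and in the other every $T$-lottery has value at most $(\rho-1/T)kT$.

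(2) We use the device of private elements from [6]. Before the final padding to $m=\mu k$, replace each objective by $\lceil8kT/|V|\rceil=\mathrm{poly}(T)$ copies. This only changes the constant $C$. Then give each objective $i$ its own set $P_i$ of $k$ new elements, and let
$$f_i'(S)=f_i(S\cap N)+m|S\cap P_i|.$$
For a distribution $w$ with largest coordinate $i$, each element of $P_i$ contributes $mw_i\ge1$, and no element contributes more. Returning $P_i$ is thus an exact polynomial-time oracle.

In the satisfiable case the optimum is still at least $1$. In the unsatisfiable case, Step 4 gives at least $2kT$ objectives $f_i$ on which the lottery earns at most $\rho-2/T$. The lottery contains at most $kT$ private elements, so one of these objectives gains nothing from them.

(3) Take $T=\lceil\ln n_0\rceil^2$ and the least $\mu$ that Theorem 4 allows. The reduction runs in quasi-polynomial time. Moreover $\ln k=O(\ln n_0\ln\ln n_0)=o(T)$, so $\ln m=(1+o(1))\,TD(\rho)$. The supposed algorithm would use at most $T$ sets and distinguish the two cases. ∎

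## 4 Competing with the Best Lottery

We return to general $\beta$ and consider the stronger benchmark
$$\tau^*=\max_{\mathcal G}\min_{i\in[m]}\mathbb E_{S\sim\mathcal G}f_i(S),$$
where $\mathcal G$ ranges over distributions on sets of size at most $k$. For $m\ge k$ and any fixed ratio in $(0,1-q)$, the number of sets needed is now $\Theta(m/k)$. We do not determine the leading constant in this case.

**Theorem 7.** *Let $0<\epsilon<1-q$. If $T\ge125m/(\epsilon^3k)$, then a $T$-lottery of value at least $(1-q-\epsilon)\tau^*$ can be computed in time $\mathrm{poly}(n,m,T,\beta)$. Conversely, for all $m\ge k$ there is an instance with $\tau^*>0$ on which every $T$-lottery with $T<m/(\beta k)$ has value $0$.*

*Proof.* Let $v=\min_i\max_xf_i(\{x\})$. Subadditivity gives $\tau^*\le kv$. Choosing the best singleton for a uniformly random objective gives $\tau^*\ge v/m$. So if $\tau^*>0$ and $\delta=\epsilon/5$, one of $O(\delta^{-1}\log(2mk))$ guesses $\gamma$ lies in $[\tau^*/(1+\delta),\tau^*]$. For this guess, Lemma 1 applies to the $m$ functions $f_i/\gamma$. It gives value at least $(1-q-4\delta)\gamma\ge(1-q-\epsilon)\tau^*$.

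For the converse, let $N=[m]$ and $f_i(S)=\mathbf 1\{i\in S\}$. A uniformly random set of size $k$ shows that $\tau^*\ge k/m$. Fewer than $m/(\beta k)$ sets of size at most $\beta k$ leave some element out. ∎
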